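# Gain Bounds for Median Approximation of Input-Output Maps and Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sandberg and Xu approximate discrete-time approximately-finite-memory maps by a bank of linear filters followed by a lattice map, and they show that the filters can be derived from one prespecified function. The lattice map can be prespecified too: the median will do. We determine what this costs in the gain of the filters, when their number is unrestricted. For 1-Lipschitz systems that depend on $d\ge3$ samples of an input bounded by 1, the worst-case gain needed for error $\epsilon\le1/2$ is of exact order $d/\epsilon$. Gain 1 is enough if the lattice map may be chosen freely. For 1-Lipschitz functionals on compact subsets of the unit ball of a real Banach space, we prove that the gain can be bounded in terms of the space and $\epsilon$ alone, for every $\epsilon>0$, if and only if the space is superreflexive. The worst-case gain is $1/(4\epsilon)+O(\epsilon^3)$ in infinite-dimensional Hilbert space, and it is of exact order $\epsilon^{1-\max(p,2)}$ in infinite-dimensional $L_p$, $1<p<\infty$.

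## 1. Introduction

A nonlinear system is often modeled by a linear dynamical section followed by a memoryless nonlinear section. In identification it is useful to fix as much of this structure as possible in advance. Sandberg and Xu [14] took the nonlinear section to be a lattice map, that is, a finite composition of maxima and minima, and showed that the filters can be drawn from any "basic set," including sets generated by a single function. They also gave criteria for the approximation of continuous functionals on compact subsets of reflexive Banach spaces. In both results the lattice map depends on what is being approximated.

A natural choice for a fixed lattice map is the median. Filter banks followed by a median or another order statistic are familiar in signal processing [9], [16]. Their universality can be deduced from work of Hanin and Sellke [7], who approximate continuous functions on compact subsets of $\mathbb R^d$ by "max-min strings" of affine functions. Such a string is a median with repeated entries.

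Universality says nothing about the gain of the linear section, which governs the size of the internal signals and their sensitivity to input noise. With a freely chosen lattice map, that gain need never exceed the Lipschitz constant of the target. This classical fact underlies the norm-constrained sorting networks of [1]; see also [11] and the recent approximation rates in [5]. These results use several layers of lattice operations. We know of no earlier determination of the gain needed by a single median.

Here we find its exact worst-case order for Lipschitz systems that depend on at least three input samples. We also show that no rate holds for all Lipschitz approximately-finite-memory systems. For Lipschitz functionals on compact subsets of a unit ball we obtain a criterion: uniform gain bounds exist precisely in the superreflexive spaces. Thus reflexivity, the hypothesis in [14], gives universality of medians but is not enough to control their gain.

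The closest earlier criterion is due to Cepedello Boiso [4], who characterized superreflexivity by approximation of Lipschitz functions with differences of convex functions. His lower bounds concern the size of the two convex parts, which a bound on the gain of a median does not control (see Example 2). Our lower bounds come from pairs of probability measures that have separated supports but nearly the same quantiles under every linear functional. Comparisons of measures through their projections in an averaged sense are studied in [2]; here the extreme tails must be compared as well.

We do not bound the number of filters, and for two input samples our upper and lower bounds do not match. The proofs are collected in the Appendix.

## 2. Median approximation of discrete-time systems

### 2.1. Preliminaries

Let $X$ be the set of real sequences on $\mathcal Z_+=\{0,1,\dots\}$, each extended by zero to negative times. Let $U$ be the closed unit ball of $l_\infty(\mathcal Z_+)$.

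A causal time-invariant map $G:U\to X$ has *approximately finite memory* if for each $\epsilon>0$ there is an $\alpha$ such that, for all $u$ and $n$, replacing $u$ by zero outside $\{n-\alpha,\dots,n\}$ changes $(Gu)(n)$ by less than $\epsilon$. We call such a map *admissible* if, in addition, each $(Gu)(n)$ depends continuously on $u(0),\dots,u(n)$.

A set $K\subset X$ is *basic* if, for every $\alpha$, the restrictions of its elements to $\{0,\dots,\alpha\}$ span $\mathbb R^{\alpha+1}$. This is equivalent to the definition in [14]. Fix any basic set $K$. The structures of [14] have the form

$$
(\hat Gu)(n)=L\left[c_1+\sum_{l=0}^{\alpha}k_1(l)u(n-l),\ \dots,\ c_m+\sum_{l=0}^{\alpha}k_m(l)u(n-l)\right],\tag{1}
$$

where $L$ is a lattice map, the $c_i$ are real numbers, and the $k_i$ lie in the span of $K$. Theorem 1 of [14] states that a causal time-invariant $G$ is a uniform limit of maps (1) if and only if it is admissible.

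We call the $m$ arguments of $L$ the *channels*. The *gain* of (1) is

$$\max_i\sum_{l=0}^{\alpha}|k_i(l)|.$$

For odd $m$, the median is a lattice map: it is the maximum, over all sets of $(m+1)/2$ entries, of their minimum. We call (1) a *median structure* if $L=\operatorname{med}$. Let $\gamma(G,\epsilon)$ be the infimum of the gains of all median structures with

$$|(Gu)(n)-(\hat Gu)(n)|\le\epsilon,\qquad u\in U,\ n\in\mathcal Z_+ .$$

Neither $m$ nor $\alpha$ is restricted.

Let $\mathcal G_d$ consist of the maps

$$(Gu)(n)=f\big(u(n),\dots,u(n-d+1)\big),$$

where $f(0)=0$ and $f$ is 1-Lipschitz on $[-1,1]^d$ for the maximum norm. Put

$$\Gamma_d(\epsilon)=\sup_{G\in\mathcal G_d}\gamma(G,\epsilon).$$

Throughout, $c_0$ denotes a sufficiently small positive absolute constant.

### 2.2. Results concerning the gain

We begin with the qualitative statement, which is essentially a combination of [7] and [14].

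**Proposition 1.** *A causal time-invariant map $G:U\to X$ is a uniform limit of median structures if and only if it is admissible.*

Every member of $\mathcal G_d$ is a uniform limit of structures (1) of gain at most 1; see (2) below. Our main result for systems gives the cost of requiring $L$ to be the median.

**Theorem 1.** *For $d\ge3$ and $0<\epsilon\le1/2$,*

$$c_0\,\frac d\epsilon\ \le\ \Gamma_d(\epsilon)\ \le\ \frac d{4\epsilon}.$$

*The upper bound holds also for $d=1,2$.*

If the memory is only approximately finite, the gain can grow as fast as we please.

**Corollary 1.** *Let $\psi:(0,1/4]\to(0,\infty)$ be nonincreasing. There is an admissible $G$, 1-Lipschitz for the supremum norm, such that $\gamma(G,\epsilon)\ge\psi(\epsilon)$ for all $0<\epsilon\le1/4$.*

The following examples indicate the scope of Theorem 1.

**Example 1.** The lower bounds remain valid if the median is replaced by an arbitrary order statistic with positive integer weights. They also hold for max-min strings, which are built from one channel by repeatedly taking the maximum or minimum with one further channel.

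**Example 2.** For memoryless systems the median costs nothing: $\Gamma_1(\epsilon)\le1$ for every $\epsilon>0$.

**Example 3.** Two samples already force unbounded gain. For $0<\epsilon\le1/2$,

$$c_0\,\epsilon^{-1/2}\le\Gamma_2(\epsilon)\le\frac1{2\epsilon}.$$

We do not know the exact order in this case.

## 3. Median approximation of functionals on compact sets

Let $B$ be a real Banach space with dual $B^*$. A *median network* on $B$ is a function

$$g(x)=\operatorname{med}\big(c_1+y_1(x),\dots,c_m+y_m(x)\big),$$

where $m$ is odd, $c_i\in\mathbb R$ and $y_i\in B^*$. Its *gain* is $\max_i\|y_i\|$.

Theorem 3 of [14] includes the following criterion for reflexive $B$ and nonempty $S\subset B^*$. Lattice combinations of functions $c+y$, with $y\in\operatorname{span}S$, are uniformly dense in the continuous functionals on every compact $C\subset B$ if and only if $\operatorname{span}S$ is dense in $B^*$.

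**Proposition 2.** *For reflexive $B$, this criterion remains true when lattice combinations are replaced by single medians.*

For a functional $f$ on a compact set $C$, let $\gamma(f,\epsilon)$ be the infimum of the gains of median networks $g$ with $|f-g|\le\epsilon$ on $C$. Define

$$\Gamma_B(\epsilon)=\sup\gamma(f,\epsilon),$$

the supremum being over all nonempty compact subsets $C$ of the closed unit ball and all 1-Lipschitz $f:C\to\mathbb R$.

For unrestricted lattice maps the corresponding quantity is at most 1 in every space. Indeed,

$$f(x)=\min_{z\in C}\ \max_{\|y\|\le1}\ \big[f(z)+y(x-z)\big],\qquad x\in C,\tag{2}$$

and by compactness finitely many $z$ and $y$ give any desired accuracy.

For medians the geometry of $B$ matters. A Banach space $E$ is *finitely representable* in $B$ if its finite-dimensional subspaces embed linearly in $B$ with distortion arbitrarily close to 1. The space $B$ is *superreflexive* if every such $E$ is reflexive.

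**Theorem 2.** *For a real Banach space $B$, the following statements are equivalent.*

(i) *$B$ is superreflexive.*

(ii) *There are $M,s>0$ such that $\Gamma_B(\epsilon)\le M\epsilon^{-s}$ for $0<\epsilon\le1/2$.*

(iii) *$\Gamma_B(\epsilon)<\infty$ for every $\epsilon>0$.*

(iv) *$\Gamma_B(\epsilon)<\infty$ for some $\epsilon\in(0,1/64)$.*

For instance, the $l_2$-sum of the spaces $l_1^n$ is reflexive but not superreflexive. There every continuous functional on a compact set is a uniform limit of median networks, yet $\Gamma_B(1/100)=\infty$.

The next theorem gives rates. We say that $B$ has *convexity of power type* $q\ge2$ if there are an equivalent norm $|\cdot|$ and a $\kappa>0$ such that

$$|(x+z)/2|\le1-\kappa|x-z|^q\qquad\text{whenever } |x|,|z|\le1.$$

**Theorem 3.** *Let $0<\epsilon\le1/2$.*

(i) *If $\dim B\ge3$, then $\Gamma_B(\epsilon)\ge c_0/\epsilon$.*

(ii) *If $B$ has convexity of power type $q$, then $\Gamma_B(\epsilon)\le M\epsilon^{1-q}$, with $M$ independent of $\epsilon$.*

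(iii) *If $B$ is a Hilbert space of dimension at least $1/(4\epsilon^2)$, then*

$$\frac1{4\epsilon}-\epsilon^3\le\Gamma_B(\epsilon)\le\frac1{4\epsilon}.$$

*The upper bound holds in every Hilbert space.*

(iv) *If $B$ is an infinite-dimensional $L_p$ space with $1<p<\infty$, then $\Gamma_B(\epsilon)$ lies between two positive multiples of $\epsilon^{1-\max(p,2)}$, with constants depending only on $p$.*

## Appendix

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote comparison up to positive absolute constants.

### A.1. Three lemmas

Let $g$ be the median of $m$ affine functions, and let $\ell,\ell'$ be affine. Adjoin $m$ copies of each of $\ell$ and $\ell'$ to the list defining $g$. A majority of the $3m$ entries exceed a number $t$ exactly when at least two of $\ell,g,\ell'$ do. Hence

$$\operatorname{med}(\ell,g,\ell')\ \text{ is the median of the enlarged list.}\tag{3}$$

The first lemma adapts the clamping construction of Hanin and Sellke [7], keeping track of the gain.

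**Lemma 1.** *Let $\Lambda,\epsilon_1>0$. Suppose that for every nonempty finite subset $Z$ of the unit ball of $B$ there are $z\in Z$ and $y\in B^*$ with $\|y\|\le\Lambda$ and*

$$y(z-x)\ge\max\{0,\ \|z-x\|-2\epsilon_1\},\qquad x\in Z.\tag{4}$$

*Then $\Gamma_B(\epsilon)\le\Lambda$ for every $\epsilon>\epsilon_1$.*

*Proof.* Let $f$ be 1-Lipschitz on a compact subset $C$ of the unit ball. We show by induction that for each finite $Z\subset C$ some median network of gain at most $\Lambda$ has error at most $\epsilon_1$ on $Z$. For empty $Z$ take the zero network.

Otherwise choose $z,y$ as in (4), and let $g$ serve for $Z\setminus\{z\}$. Put $\ell(x)=\epsilon_1+y(z-x)$ and

$$g'=\operatorname{med}\big(f(z)-\ell,\ g,\ f(z)+\ell\big).$$

By (3), $g'$ is a median network of gain at most $\Lambda$. For $x\in Z$, its value is the point nearest to $g(x)$ in the interval

$$I_x=[f(z)-\ell(x),\ f(z)+\ell(x)].$$

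The error at $z$ is at most $\ell(z)=\epsilon_1$. For $x\ne z$, (4) gives $|f(x)-f(z)|\le\ell(x)+\epsilon_1$. Thus $I_x$ meets $[f(x)-\epsilon_1,f(x)+\epsilon_1]$. The latter interval contains $g(x)$, so it also contains $g'(x)$. This completes the induction.

Take $Z$ to be a $\delta$-net of $C$. The resulting network is $\Lambda$-Lipschitz, so its error on $C$ is at most $\epsilon_1+(\Lambda+1)\delta$. This is below $\epsilon$ for small $\delta$. □

Two Borel probability measures $\mu_+,\mu_-$ on $B$ are *$\eta$-matched* if

$$\mu_\pm\{y>t+\eta\|y\|\}\le\mu_\mp\{y>t\},\qquad y\in B^*,\ t\in\mathbb R.\tag{5}$$

They form an *$(a,\eta)$-pair* if, moreover, their supports are compact and at distance at least $2a$. For example, the point masses at $\pm a$ form an $(a,2a)$-pair in $\mathbb R$. A linear map $T$ with $\vartheta\|x\|\le\|Tx\|\le\|x\|$ takes an $(a,\eta)$-pair to a $(\vartheta a,\eta)$-pair.

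The next lemma uses the averaging argument familiar from threshold circuits [6].

**Lemma 2.** *Given an $(a,\eta)$-pair, define $f=\pm a$ on the support of $\mu_\pm$. Then $f$ is 1-Lipschitz on the union of the supports, and*

$$\gamma(f,\epsilon)\ge\frac{2(a-\epsilon)}\eta,\qquad 0<\epsilon<a.$$

*Proof.* The Lipschitz property follows from the separation. Suppose that $\operatorname{med}(\ell_1,\dots,\ell_m)$ has error at most $\epsilon$. At each point of the support of $\mu_+$, more than half of the $\ell_i$ are at least $a-\epsilon$. At each point of the support of $\mu_-$, fewer than half exceed $\epsilon-a$. Integration gives

$$\sum_i\mu_+\{\ell_i\ge a-\epsilon\}>\frac m2>\sum_i\mu_-\{\ell_i>\epsilon-a\}.$$

If the gain were less than $2(a-\epsilon)/\eta$, then by (5) each term on the left would be at most the corresponding term on the right. □

**Lemma 3.** *Suppose that the ball of radius $R$ in $B$ carries an $(a,\eta)$-pair, and let $1\le p\le\infty$. Then the ball of radius $k^{1/p}R$ in the $l_p$-sum of $k$ copies of $B$ carries an $(a,\eta k^{1/p-1})$-pair.*

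*Proof.* Choose signs $s_1,\dots,s_k$ uniformly subject to having product $+1$. Then choose the coordinates independently with laws $\mu_{s_1},\dots,\mu_{s_k}$. This defines the first measure; use product $-1$ for the second. Sign patterns with different products differ in some coordinate, which gives the separation.

Given $y=(y_1,\dots,y_k)$, choose $i$ with $\|y_i\|\le k^{1/p-1}\|y\|$. The signs and coordinates with index other than $i$ have the same joint law under both constructions. Conditional on them, coordinate $i$ has law $\mu_+$ under one construction and $\mu_-$ under the other. Apply (5) to $y_i$ and integrate. □

### A.2. Proof of Theorem 1

We first note that $\Gamma_d=\Gamma_{l_\infty^d}$. Because $K$ is basic, every median network on $l_\infty^d$ is realized by a median structure with the same gain. This gives one inequality. Conversely, a 1-Lipschitz functional on a compact subset of the cube extends to the cube by (2), and subtracting its value at 0 gives a member of $\mathcal G_d$. At time $d-1$, any median structure is a median network in $u(0),\dots,u(d-1)$ of no greater gain.

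For the upper bound, let $z$ have the largest Euclidean norm in a finite set $Z\subset[-1,1]^d$. For $x\in Z$,

$$\langle z,z-x\rangle\ge\tfrac12\|z-x\|_2^2\ge\tfrac12\|z-x\|_\infty^2.\tag{6}$$

Since $t^2/(8\epsilon_1)\ge t-2\epsilon_1$, the functional $y=\langle z,\cdot\rangle/(4\epsilon_1)$ satisfies (4). Its norm is at most $d/(4\epsilon_1)$. Apply Lemma 1 and let $\epsilon_1\uparrow\epsilon$.

The lower bound rests on a pair of measures supported on interleaved helicoidal layers.

**Lemma 4.** *There is an absolute constant $M_0$ such that, for $0<\epsilon\le1/2$, the unit ball of every real Banach space of dimension at least three carries a $(2\epsilon,M_0\epsilon^2)$-pair.*

*Proof.* We work first in Euclidean $\mathbb R^3$, with cylindrical coordinates $(r,\theta,z)$.

*Step 1: the measures.* Let $\nu$ be the planar probability measure whose density $w(r)$ is proportional to $(r-1)(2-r)$ for $1\le r\le2$ and is zero elsewhere. Let $\mu$ be the product of $\nu$ with Lebesgue measure on $0\le z\le1$. Let $\chi$ be $2\pi$-periodic, equal to 4 on $[-\pi/4,\pi/4]$ and to zero on the rest of $[-\pi,\pi]$. For a positive integer $n$, define probability measures

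$$d\mu_+=\chi\big(n(\theta+z)\big)\,d\mu,\qquad d\mu_-=\chi\big(n(\theta+z)+\pi\big)\,d\mu .$$

Points in different supports satisfy $|\Delta\theta|+|\Delta z|\ge\pi/(2n)$, where $|\Delta\theta|\le\pi$. As $r\ge1$, their distance is at least

$$\max\{2|\Delta\theta|/\pi,\ |\Delta z|\}\ge1/(2n).$$

We shall show that each of $\mu_\pm$ is $\eta$-matched with $\mu$, for some $\eta\lesssim n^{-2}$.

Fix a unit functional $y=(v\cos\theta_0,v\sin\theta_0,v')$ with $v\ge0$. If $v=0$, it has the same law under all three measures, so assume $v>0$. The first coordinate has, under $\nu$, the density

$$\rho_0(b)=2\int_{r>|b|}\frac{w(r)\,r}{\sqrt{r^2-b^2}}\,dr\asymp(4-b^2)^{3/2},\qquad |b|\le2,$$

which vanishes for $|b|>2$. Fix $t$ and put $b(z)=(t-v'z)/v$. The density of $y$ under $\mu$ is

$$\rho(t)=\frac1v\int_0^1\rho_0(b(z))\,dz.$$

*Step 2: angular harmonics.* For a positive integer $N$, put $\varphi=\arccos(b/r)$ and

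$$D_N(b)=\int_{x_1>b}e^{\pm iN\theta}\,d\nu=\frac2N\int_{r>|b|}w(r)\,r\sin(N\varphi)\,dr.$$

Circles of radius $r\le|b|$ contribute zero. Note that

$$\frac{\partial\varphi}{\partial r}=\frac b{r\sqrt{r^2-b^2}}.$$

Suppose $1/2\le|b|<2$. The function $w(r)r^2\sqrt{r^2-b^2}/b$ vanishes at both ends of $[\max(1,|b|),2]$, and its variation there is $\lesssim(2-|b|)^{3/2}$. One integration by parts gives

$$|D_N(b)|\lesssim N^{-2}\rho_0(b),\qquad |b|\ge1/2.\tag{7}$$

Both sides vanish when $|b|\ge2$.

Suppose $|b|<1/2$. Then $|D_N(b)|\lesssim1/N$, and

$$D_N'(b)=-2\int_1^2\frac{w(r)\,r}{\sqrt{r^2-b^2}}\cos(N\varphi)\,dr.$$

Here $\partial\varphi/\partial r$ is $b$ times a function that is uniformly smooth and bounded away from zero. For $b\ne0$, integrate by parts twice. The first integration has no boundary terms, because $w(1)=w(2)=0$. Together with the trivial bound, this gives $|D_N'(b)|\lesssim\min\{1,(Nb)^{-2}\}$. Therefore

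$$\sup_{|b|<1/2}|D_N(b)|+\int_{-1/2}^{1/2}|D_N'(b)|\,db\lesssim\frac1N.\tag{8}$$

*Step 3: integration along the axis.* We claim that

$$\left|\int_0^1e^{\pm iNz}D_N(b(z))\,dz\right|\lesssim N^{-2}\rho(t).\tag{9}$$

By (7) and $v\le1$, the set where $|b(z)|\ge1/2$ contributes $\lesssim N^{-2}\rho(t)$. The rest of $[0,1]$ is an interval $I$. Since $b(z)$ is affine, integration by parts in $z$ and (8) show that $I$ contributes $\lesssim N^{-2}$.

If $I$ contains a point $z_0$, then $[0,1]$ contains an interval of length $v/2$ with endpoint $z_0$. On that interval $|b(z)|\le1$, so $\rho(t)\gtrsim1$. This proves (9).

The function $\chi$ has mean 1, and its Fourier coefficients have modulus at most 1. Expand the densities of $\mu_\pm$ in Fourier series, which converge in $L_2(\mu)$, and apply (9) with $N=n,2n,\dots$. We obtain

$$\big|\mu_\pm\{y>t\}-\mu\{y>t\}\big|\lesssim n^{-2}\rho(t),\qquad t\in\mathbb R.\tag{10}$$

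*Step 4: comparison of quantiles.* The function $(4-b^2)^{3/2}$ is proportional to the marginal density of the uniform distribution on a ball of radius 2 in $\mathbb R^4$. Hence $\rho\asymp\rho^*$, where $\rho^*$ is a one-dimensional marginal of the uniform distribution on the product of that ball with $[0,1]$. By the Brunn–Minkowski theorem, $(\rho^*)^{1/4}$ is concave on its support $[t_0,t_1]$. Consequently, if $t_0\le t<t+\eta\le t_1$, then

$$\mu\{t<y\le t+\eta\}\gtrsim\eta\max\{\rho(t),\rho(t+\eta)\}.$$

Take $\eta$ to be a sufficiently large absolute multiple of $n^{-2}$. By (10),

$$\mu_\pm\{y>t+\eta\}\le\mu\{y>t\},\qquad \mu\{y>t+\eta\}\le\mu_\pm\{y>t\}.$$

These inequalities also hold for the remaining $t$: their left sides are 0 if $t+\eta>t_1$, and their right sides are 1 if $t<t_0$. Thus $\mu_+,\mu_-$ form a $(1/(4n),2\eta)$-pair.

*Step 5: transfer to $B$.* By John's theorem there is a linear map $T:\mathbb R^3\to B$ with

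$$\|x\|_2/4\le\|Tx\|\le\|x\|_2/\sqrt5.$$

It takes our measures to a $(1/(16n),2\eta)$-pair in the unit ball. For $\epsilon\le1/32$, choose $n=\lfloor1/(32\epsilon)\rfloor$. For $1/32<\epsilon\le1/2$, point masses at two opposite vectors of norm $2\epsilon$ suffice, because $4\epsilon\le128\epsilon^2$. □

Now let $d\ge3$ and $k=\lfloor d/3\rfloor\ge d/5$. Apply Lemma 4 to $l_\infty^3$, and then Lemma 3 with $p=\infty$. This gives a $(2\epsilon,M_0\epsilon^2/k)$-pair in the unit ball of $l_\infty^d$. By Lemma 2,

$$\Gamma_d(\epsilon)\ge\frac{2k}{M_0\epsilon}.$$

This proves Theorem 1. □

### A.3. Proofs of Propositions 1 and 2 and Corollary 1

In both propositions necessity follows from the quoted results of [14], because a median is a lattice map.

For sufficiency, those results supply an approximation $L(\ell_1,\dots,\ell_m)$ whose channels are bounded on the relevant inputs. The map $L$ is 1-Lipschitz for the maximum norm. By the upper bound in A.2 and scaling, $L$ is a uniform limit, on any cube, of medians of affine functions. Affine combinations of the $\ell_i$ are again channels of the permitted form. Substitution proves both propositions.

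For the corollary, apply Lemma 3 with $p=\infty$ to the point masses at $\pm1$. This gives a $(1,2/d)$-pair in $[-1,1]^d$. By Lemma 2 and extension, there is a 1-Lipschitz $f_d$ on the cube with $f_d(0)=0$ and $\gamma(f_d,1/2)\ge d/2$.

Choose integers $d_k\ge2^{k+1}\psi(2^{-k-2})$ and disjoint sets $I_k\subset\mathcal Z_+$ of size $d_k$. Define

$$(Gu)(n)=\sum_{k\ge1}2^{-k}f_{d_k}\big((u(n-l))_{l\in I_k}\big).$$

This map is causal, time invariant and 1-Lipschitz. Since $|f_d|\le1$, it is admissible.

Let $2^{-k-2}\le\epsilon\le2^{-k-1}$. Fix $n\ge\max I_k$, and restrict to inputs that vanish outside $n-I_k$. A median structure approximating $G$ within $\epsilon$ then gives, after multiplication by $2^k$, a median network approximating $f_{d_k}$ within $1/2$. Hence

$$\gamma(G,\epsilon)\ge2^{-k-1}d_k\ge\psi(\epsilon).\qquad\square$$

### A.4. Comments on Examples 1–3

*A.4.1. Example 1.* Integer weights amount to repeating channels. On bounded inputs, any order statistic becomes a median after suitably many large positive or negative constant channels are adjoined. Similarly, $\max(g,\ell)$ and $\min(g,\ell)$ equal $\operatorname{med}(\ell,g,\pm M)$ for a large constant $M$, so (3) converts a string to a median. None of these operations increases the gain.

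*A.4.2. Example 2.* Let $z_1,\dots,z_n$ be a fine net of $[-1,1]$. Use the $2n$ channels $f(z_i)\pm(x-z_i)$ and the constant channel 0. At $x=z_j$, each pair has one member at least $f(z_j)$ and one at most $f(z_j)$, and both members of pair $j$ equal $f(z_j)$. The median therefore interpolates $f$ on the net, and its gain is 1.

*A.4.3. Example 3.* Only the lower bound needs proof. In Lemma 4, replace the helicoids by planar spirals: let $\mu_+$ and $\mu_-$ have densities $\chi(n(\theta+\ln r))$ and $\chi(n(\theta+\ln r)+\pi)$ with respect to $\nu$. The separation is unchanged. In place of (9) we claim that

$$\left|\frac2N\int_{r>|b|}w(r)\,r\,e^{\pm iN\ln r}\sin(N\varphi)\,dr\right|\lesssim N^{-3/2}\rho_0(b).\tag{11}$$

We use van der Corput's estimates [15, Chapter VIII]. If $V$ is the supremum of $|A|$ plus the variation of $A$, then $|\int Ae^{i\Psi}|\lesssim V/\lambda$ when $\Psi'$ is monotone and $|\Psi'|\ge\lambda$. Also $|\int Ae^{i\Psi}|\lesssim V/\sqrt\lambda$ when $|\Psi''|\ge\lambda$.

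Let $|b|<2$. In the variable $s=\ln r$, the phases are $\pm N(s\pm\varphi)$, and the amplitude $w(r)r^2$ has $V\lesssim2-|b|$. Moreover,

$$\varphi_s=\frac b{\sqrt{r^2-b^2}},\qquad|\varphi_{ss}|=\frac{|b|r^2}{(r^2-b^2)^{3/2}}.$$

If $|b|<1/2$, then $|\varphi_s|\le1/\sqrt3$, and the first estimate bounds the left side of (11) by a multiple of $N^{-2}$. Otherwise $|\varphi_{ss}|\gtrsim(2-|b|)^{-3/2}$, and the second gives a multiple of $N^{-3/2}(2-|b|)^{7/4}$. This proves (11).

Summing over $N=n,2n,\dots$ gives the analogue of (10), with $n^{-3/2}\rho_0$ on the right. Steps 4 and 5 now produce a $(2\epsilon,\eta)$-pair in the unit ball of $l_\infty^2$ with $\eta\lesssim\epsilon^{3/2}$. Apply Lemma 2.

### A.5. Proof of Theorem 2

Pisier [13] proved that every superreflexive space has convexity of some finite power type. Thus (i) implies (ii) by Theorem 3(ii), which is proved independently in A.6. Clearly (ii) implies (iii), and (iii) implies (iv).

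Suppose that $B$ is not superreflexive. We use the theorem of Brunel and Sucheston [3] on equal-signs-additive bases; see also [12], where it is used to construct metric embeddings. It gives a Banach space $E$, finitely representable in $B$, with a basis $(e_i)$ having two properties:

- The norm of $\sum a_ie_i$ is unchanged when the indices are moved by a strictly increasing map.
- The norm does not increase when two adjacent coefficients are merged into their sum.

We construct finitely supported $(1/64,\eta)$-pairs in the unit ball of $E$, with $\eta$ arbitrarily small. Finite representability and Lemma 2 then give $\Gamma_B(\epsilon)=\infty$ for every $\epsilon<1/64$, so that (iv) fails.

*Step 1: sums of blocks.* Put $w_i=e_{2i-1}-e_{2i}$ and $\phi(k)=\|w_1+\dots+w_k\|$. By merging, deletion of terms from $\sum a_iw_i$ does not increase the norm. Hence $\phi$ is nondecreasing. Treating positive and negative multipliers separately and using convexity, we also get

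$$\Big\|\sum\vartheta_ia_iw_i\Big\|\le2\Big\|\sum a_iw_i\Big\|\qquad\text{if all }|\vartheta_i|\le1.\tag{12}$$

If $\phi$ is bounded, choose $k_0$ with $2\phi(k_0)\ge\sup\phi$. Let $z_i$ be the sum of the $i$th group of $k_0$ consecutive $w$'s, divided by $4\phi(k_0)$. Then

$$\tfrac14\max|a_i|\le\Big\|\sum a_iz_i\Big\|\le\max|a_i|.$$

The $(1,2/d)$-pairs of A.3 give $(1/4,2/d)$-pairs in the unit ball of $E$, as required. We may therefore assume that $\phi(k)\to\infty$.

Call a finite vector *balanced* if its coefficients sum to zero, and write $|x|_1$ for the sum of their absolute values. Let $x_1,\dots,x_k$ be balanced vectors on successive blocks of coordinates.

If $|x_i|_1\le2$, then $x_i$ is a convex combination of vectors $e_p-e_q$ in its block. In particular $\|x_i\|\le\phi(1)$. If this holds for every $i$, then convexity, invariance under moving indices, and (12) give

$$\|x_1+\dots+x_k\|\le2\phi(k).\tag{13}$$

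If instead each $x_i$ has an initial partial sum $a_i$ with $|a_i|\ge1/8$, then merging and (12) give

$$\|x_1+\dots+x_k\|\ge\Big\|\sum a_iw_i\Big\|\ge\phi(k)/16.\tag{14}$$

*Step 2: a periodic sequence that is almost a martingale.* As in [4], we separate the even and odd levels of a tree. To obtain a periodic sequence we use two trees, whose amplitudes rise and fall out of phase.

Fix a large even integer $J$ and set

$$\lambda_j=\frac2J\min(j,J-j),\qquad0\le j\le J.$$

Choose a uniform random point of $\{1,\dots,2^J\}$ and an independent random sign $s$. Let $I_j$ be the dyadic interval of length $2^{J-j}$ containing the point. On the coordinates $0,\dots,2^J$, let $u_I$ be the uniform probability vector on $I$, and put

$$V_j=s\lambda_j\big(u_{I_j}-u_{\{0\}}\big).$$

Since $V_0=V_J=0$, we may extend $(V_j)$ with period $J$. Take an independent copy $(V_j')$ and form the concatenation

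$$X_j=(V_j,V'_{j+J/2}).$$

Each $X_j$ is balanced and symmetrically distributed, and $|X_j|_1=2$.

Let $\mathcal F_j$ be the $\sigma$-field generated by the two signs and the two intervals defining $X_j$, with levels taken in $\{0,\dots,J-1\}$. The vector $u_I$ is the average of the corresponding vectors for the two halves of $I$. Therefore

$$\big|\mathbb E[X_{j+1}\mid\mathcal F_j]-X_j\big|_1\le8/J.\tag{15}$$

Let $x$ and $x'$ be possible values of $X_j$ and $X_{j'}$, where $j-j'$ is odd. We claim that $x-x'$ has an initial partial sum of modulus at least $1/8$.

In one of the two halves of the concatenation, and up to a common sign, the vectors are $\lambda(u_I-u_{\{0\}})$ and $\lambda'(u_{I'}-u_{\{0\}})$, with $\lambda\ge1/2$ and $|\lambda'|\le1$. The levels of $I$ and $I'$ have different parity, so $I\ne I'$. There are two cases.

- If $I\not\subset I'$, then $I$ or one of its halves misses $I'$. The sum of $x-x'$ over that interval has modulus at least $1/4$.
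- If $I\subset I'$, the sum over the half of $I'$ that misses $I$ has modulus $|\lambda'|/2$, and the sum over $I$ has modulus at least $\lambda-|\lambda'|/2$. One of these is at least $1/4$.

An interval sum is a difference of two initial partial sums, so the claim follows.

*Step 3: the measures.* Place $k$ independent copies of the sequence $(X_j)$ on successive blocks of $E$, and set

$$Y_j=\frac{X_j^{(1)}+\dots+X_j^{(k)}}{2\phi(k)}.$$

Let $\mu_+$ and $\mu_-$ be the averages of the laws of $Y_j$ over the even and odd residues modulo $J$, respectively. Both are symmetric. By (13) they are supported in the unit ball, and by (14) their supports are at distance at least $1/32$.

*Step 4: comparison of tails.* Fix $y\in E^*$ of norm 1. Let $\beta_i$ be the maximum of $y(x)/(2\phi(k))$ over balanced vectors $x$ in block $i$ with $|x|_1\le2$. By Step 1,

$$\sum_i\beta_i\le1,\qquad\beta_i\le\delta:=\frac{\phi(1)}{2\phi(k)}.$$

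Fix $j$, and write $y(Y_j)=\sum\xi_i$ and $y(Y_{j+1})=\sum\xi_i'$ according to the blocks. The pairs $(\xi_i,\xi_i')$ are independent. Each of $\xi_i,\xi_i'$ has mean zero and modulus at most $\beta_i$. By (15),

$$\big|\mathbb E[\xi_i'\mid\mathcal F_j^{(i)}]-\xi_i\big|\le4\beta_i/J.$$

We use a stopping time, as in the inequality of Hoffmann-Jørgensen [10]. For $t\ge0$, let $\tau$ be the first $i$ with $\xi_1+\dots+\xi_i>t$, and let $\tau=\infty$ if there is none.

Condition on $\mathcal F_j^{(1)},\dots,\mathcal F_j^{(i)}$. On the event $\tau=i$, the conditional mean of $y(Y_j)$ is at most $t+\delta$, and that of $y(Y_{j+1})$ exceeds $t-4/J$. Both conditional variances are at most $\sum\beta_l^2\le\delta$. Moreover, $y(Y_j)>t$ implies $\tau\le k$. Chebyshev's inequality and summation over $i$ yield

$$
\mathbb P\big\{y(Y_j)>t+\delta+\sqrt{2\delta}\big\}
\le\tfrac12\,\mathbb P\{\tau\le k\}
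\le\mathbb P\big\{y(Y_{j+1})>t-4/J-\sqrt{2\delta}\big\}.
$$

Average separately over even and odd $j$. This proves both inequalities in (5) for $t\ge0$, with

$$\eta=4/J+\delta+2\sqrt{2\delta}.$$

For $-\eta\le t<0$, symmetry gives

$$\mu_\pm\{y>t+\eta\}\le1/2\le\mu_\mp\{y>t\}.$$

For $t<-\eta$, symmetry and complementation reduce (5) to

$$\mu_\mp\{y\ge|t|\}\le\mu_\pm\{y\ge|t|-\eta\}.$$

This follows from the case of nonnegative thresholds by taking a limit from below.

We have obtained a $(1/64,\eta)$-pair, and $\eta\to0$ as $J,k\to\infty$. □

### A.6. Proof of Theorem 3

Statement (i) follows from Lemmas 2 and 4.

For (ii), let $|\cdot|$ be the equivalent norm. Given a finite subset $Z$ of the original unit ball, choose $z\in Z$ with largest $R=|z|$; the case $R=0$ is trivial. Choose $y_0$ of dual $|\cdot|$-norm 1 with $y_0(z)=R$. For $x\in Z$,

$$y_0(z-x)\ge2R-|x+z|\ge2\kappa R^{1-q}|x-z|^q\ge\kappa'\|x-z\|^q,$$

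where $\kappa'>0$ does not depend on $Z$. Since $\epsilon_1^{1-q}t^q\ge t-\epsilon_1$ for $t\ge0$, the functional $y=\epsilon_1^{1-q}y_0/\kappa'$ satisfies (4). Apply Lemma 1 with $\epsilon_1=\epsilon/2$.

The upper bound in (iii) follows from the first inequality in (6), exactly as in A.2. The functional $\langle z,\cdot\rangle/(4\epsilon_1)$ now has norm at most $1/(4\epsilon_1)$.

For the lower bound, put $k=\lceil1/(4\epsilon^2)\rceil$ and $a=k^{-1/2}>\epsilon$. Lemma 3, applied with $p=2$ to the point masses at $\pm a$, gives an $(a,2a^2)$-pair in the unit ball of $l_2^k$. By Lemma 2,

$$\Gamma_B(\epsilon)\ge\sqrt k-\epsilon k=\frac1{4\epsilon}-\frac{(2\epsilon\sqrt k-1)^2}{4\epsilon}\ge\frac1{4\epsilon}-\epsilon^3,$$

because $1\le2\epsilon\sqrt k\le\sqrt{1+4\epsilon^2}\le1+2\epsilon^2$.

Finally, $L_p$ has convexity of power type $\max(p,2)$ [8], so (ii) gives the upper bound in (iv). For $p\le2$ the lower bound is (i). For $p>2$, let $k=\lfloor(2\epsilon)^{-p}\rfloor$. The space contains $l_p^k$ isometrically. Lemma 3, applied to the point masses at $\pm2\epsilon$, gives a $(2\epsilon,4\epsilon k^{1/p-1})$-pair in its unit ball. By Lemma 2,

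$$\Gamma_B(\epsilon)\ge\tfrac12k^{1-1/p}\ge\tfrac14(2\epsilon)^{1-p}.\qquad\square$$
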